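# A Superpolynomial Separation between Sparse StoNets and DNNs via Latin-Square Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic neural network (StoNet) is a deep neural network (DNN) whose hidden neurons receive Gaussian noise with a small standard deviation $\sigma$. Sun and Liang (2025) use it to carry Lasso theory over to deep networks. Their squared-error rate scales as $1/(n\sigma^4)$, and they treat the noise as auxiliary. We ask how far the noise can be reduced for tanh regression networks with fixed depth, bounded parameters, a scalar output and a fixed number of relevant inputs. We construct two-hidden-layer StoNets with two inputs and $N$ connections whose weights and wiring can be recovered from polynomially many samples. For small known $\sigma$, maximum likelihood over a class of sparse nonnegative networks has squared error at most $N^{C}\log n/(n\sigma^4)$. In contrast, *every* large DNN in our setting needs $\exp(N^{c})$ samples to be distinguished from a network with one connection deleted. The fourth power of $\sigma$ cannot be improved, and $\sigma=n^{-1/4}$ is the threshold for structure recovery when $N$ is a small power of $n$. The second hidden layer is also needed: at any noise level, one-hidden-layer StoNets of polynomial width cannot be estimated consistently and locally uniformly.

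## 1 Introduction

Sparse deep learning aims to recover the structure of a network as well as to predict with it. For linear models, such recovery needs a sample size polynomial in the number of nonzero coefficients. Whether the same holds for networks that grow with the sample size is much less clear.

Sun and Liang (2025) approach this question through the StoNet. Adding noise to the hidden neurons turns the network into a collection of linear regressions with latent covariates, and the noise keeps the covariance matrices of these covariates nonsingular. Under a contraction hypothesis on the EM map, they obtain consistency of parameter estimation and structure selection, and they base their post-StoNet prediction intervals on it. With unit output variance and hidden noise level $\sigma$, their rate contains the factor $1/(n\sigma^4)$, so it requires $\sigma\gg n^{-1/4}$. They also argue that the conclusions pass to the noiseless DNN, because the two models are asymptotically equivalent. This suggests that the lower limit on $\sigma$ comes from the proof and might be removed.

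This paper shows that the limit is real. For tanh networks with fixed depth, bounded parameters, a scalar output and a fixed number of relevant inputs, we prove three results.

1. **Noise can make recovery polynomial.** We construct two-hidden-layer StoNets, wired by Latin squares, for which maximum likelihood over a class of sparse nonnegative networks has squared error at most $N^C\log n/(n\sigma^4)$. Here $N$ is the number of connections, and $\sigma\le N^{-C}$ is known (Theorem 1).
2. **The noise cannot be made smaller.** Every large network has a neighbor with one connection deleted at Hellinger distance at most $N^C\{\sigma^2+\exp(-N^c)\}$ (Theorem 2).
3. **One hidden layer is not enough.** Near every one-hidden-layer StoNet of width $n^\gamma$, at any noise level, there are two indistinguishable networks whose parameter distance diverges (Theorem 3).

Thus a vanishing amount of hidden noise can lower the sample size needed for structure recovery from $\exp(N^c)$ to $N^C$. The results are statistical, and we make no claim about computation.

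**Related Works.** Our results touch three lines of research.

• *Stochastic and Sparse Networks.* The equivalence between StoNets and DNNs is due to Liang, Sun and Liang (2022), and Kim, Sun and Liang (2026) use it to study feature learning. Sun, Song and Liang (2022) prove structure selection consistency under an identifiability condition. Dinh and Ho (2020) treat feature selection for a fixed analytic architecture. For our example we prove quantitative identifiability, and no contraction hypothesis is needed.

• *Identifiability.* Reading a tanh network from its complex poles is an idea of Fefferman (1994), developed by Vlačić and Bölcskei (2021). Grohs and Trödler (2026b) prove Lipschitz stability on compact sets of regular parameters. By Theorem 2, the stability constants of noiseless networks grow superpolynomially in our setting. We obtain a polynomial constant from the points where two polar curves of the conditional *variance* cross. We also borrow three ideas: identification through heteroskedasticity (Rigobon, 2003), detection of common parents through correlations (Arora et al., 2014), and recovery of three loadings from their pairwise products (Anderson and Rubin, 1956). Here the correlated units are hidden, and only one scalar response is observed.

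• *Lower Bounds.* Yang and Honorio (2020) give bounds that are nearly linear in the number of neurons for a linear generative network with noisy layers. Grohs and Trödler (2026a) give worst-case exponential bounds for tanh networks under finite precision. Anderson et al. (2014) show that low-dimensional Gaussian mixtures are generically hard to identify. Our lower bounds start from two known devices: the low numerical rank of analytic features (e.g., Belkin, 2018), and moment matching within clusters of neurons, which Wang et al. (2025) use for compression. Our bounds apply at or near every large network and track the hidden noise. To our knowledge, the separation and the sharp noise threshold are new.

Section 2 introduces the models, and Section 3 states the results. Section 4 gives an explicit Latin-square network, and Section 5 concludes. All proofs are in the Appendix.

## 2 The StoNet and DNN Models

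Let $\psi=\tanh$, applied coordinatewise. A StoNet with $h$ hidden layers and a scalar response is

$$
\begin{aligned}
Y_1&=b_1+w_1X+\sigma_1e_1,\\
Y_l&=b_l+w_l\psi(Y_{l-1})+\sigma_le_l,\qquad l=2,\dots,h,\\
Y&=b_{h+1}+w_{h+1}\psi(Y_h)+e_{h+1},
\end{aligned}
\tag{1}
$$

where the $e_l$ are standard Gaussian, independent of each other and of $X$. The noise levels are known, and $\sigma=\max_{l\le h}\sigma_l$. The DNN is the case $\sigma=0$. We observe $n$ independent copies of $(X,Y)$.

Write $\theta$ for the vector of weights and biases, $P_\theta$ for the law of $(X,Y)$, and $f_\theta$ for the forward function with all noise set to zero. A *connection* is a nonzero weight, and it joins a *parent* to a *child*. Let $N$ be the number of connections and $\theta_{\min}$ their smallest absolute value. Let $\operatorname{dist}(\theta,\theta')$ be the Euclidean distance, minimized over permutations and sign changes of hidden neurons.

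**Assumption 1.** (i) $X\in[-1,1]^p$, and at most $k$ inputs have a child. (ii) All weights and biases lie in $[-B,B]$, where $B\ge1$. (iii) Every connection lies on a path of connections that ends at the output.

Part (i) allows any number of irrelevant inputs. It covers the approximation of smooth functions of a fixed number of variables, which is one motivation for assuming a sparse true network. Part (iii) excludes connections that cannot affect the response.

We use the Hellinger distance $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ and the standard bound

$$\mathrm{TV}(P^n,Q^n)\le\min\{n\,\mathrm{TV}(P,Q),\ \sqrt n\,H(P,Q)\}.\tag{2}$$

We also use Le Cam's two-point argument. If $\mathrm{TV}(P_\theta^n,P_{\theta'}^n)\le1/2$, then under one of the two laws any estimator errs by at least $\operatorname{dist}(\theta,\theta')/2$ with probability at least $1/4$.

## 3 Recovery of Sparse Networks

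Section 3.1 constructs the networks, and Section 3.2 shows that they can be recovered. Sections 3.3 and 3.4 show that the noise and the second hidden layer are both necessary.

### 3.1 Latin-Square StoNets

Let $m$ be a multiple of 3. Consider the architecture $2$–$m^2$–$3m$–$1$, with $X$ uniform on $[-1,1]^2$ and $\sigma_1=\sigma_2=\sigma$. Indexing first-layer neurons by $j$ and second-layer neurons by $i$, write

$$
u_j(x)=w_j\cdot x+b_j,\qquad z_i(x)=c_i+\sum_jW_{ij}\psi(u_j(x)),\qquad f_\theta(x)=c_0+\sum_ia_i\psi(z_i(x)).
$$

The estimator searches the compact class $\mathcal B_m$ of all such networks that satisfy the following conditions:

- All weights lie in $[0,8]$, all biases lie in $[-8,8]$, and every $a_i\ge1/8$.
- Each first-layer neuron has at most three children.
- Each second-layer neuron has at most $m$ parents.

To describe the true networks, put $t_1=\psi(x_1+1)$, $t_2=\psi(x_2+1)$, $t_3=\psi(x_1-1)$, and

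$$U_1=2t_1+t_2+3t_3,\qquad U_2=t_1+2t_2+3t_3,\qquad U_3=U_1+U_2.$$

Divide the second layer into three groups by writing $i=(g,r)$, with $g\in\{1,2,3\}$ and $r\in\{1,\dots,m\}$. Define the templates

$$z^\circ_{(g,r)}=(mU_g-\varepsilon r\,t_1)/3,\tag{3}$$

where $\varepsilon\in(0,1/4)$ is an absolute constant fixed in Appendix A.1.

**Definition 1.** The class $\mathcal C_m$ consists of the networks in $\mathcal B_m$ with the following properties.

- **(C1)** Each first-layer neuron has at least one parent and exactly one child in each group. Two second-layer neurons from different groups have exactly one common parent. All connections lie in $[1/2,7]$.
- **(C2)** The vectors $(w_j,b_j)$ are at least $m^{-6}$ apart in the maximum norm.
- **(C3)** $|z_i-z_i^\circ|\le1/m$ on $[-1,1]^2$ for every $i$.

Condition (C1) says that the triples of children form a Latin square of order $m$. These networks satisfy Assumption 1 with $h=k=2$ and $B=8$, and they have $N\asymp m^2$ and $\theta_{\min}\ge1/2$. Section 4 gives explicit members. The estimator is not told the Latin square, the groups or the templates.

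### 3.2 Consistency of Latin-Square StoNets

To leading order in $\sigma$, the conditional variance of $Y$ is $1+\sigma^2V_\theta(x)$, where

$$
V_\theta=\sum_{i,i'}\delta_i\delta_{i'}\Gamma_{ii'},\qquad \delta_i=a_i\psi'(z_i),\qquad \Gamma_{ii'}=\mathbf 1\{i=i'\}+\sum_jW_{ij}W_{i'j}\psi'(u_j)^2.
\tag{4}
$$

Each $\delta_i$ is concentrated near the curve $z_i=0$. The mean is a sum of only $3m$ terms, one for each curve. The variance has a further term at each of the $3m^2$ crossings of these curves, and by (C1) that term involves a single first-layer neuron. The next lemma shows that these terms can be separated stably, although the curves are no farther apart than their own width.

**Lemma 1.** There is an absolute constant $C$ such that, for all large $m$, all $\theta\in\mathcal C_m$ and all $\tilde\theta\in\mathcal B_m$,

$$\operatorname{dist}(\theta,\tilde\theta)\le m^C\big(\|f_\theta-f_{\tilde\theta}\|_\infty+\|V_\theta-V_{\tilde\theta}\|_\infty\big),$$

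where the norms are taken over $[-1,1]^2$.

We combine it with a standard likelihood bound of the type in Wong and Shen (1995).

**Lemma 2.** Consider model (1) with $X\in[-1,1]^p$ and $N_0$ parameters in total. Let $\hat\theta$ maximize the likelihood of the observed data over a compact subset of $[-B,B]^{N_0}$ that contains the true $\theta$. For $n\ge2$, with probability at least $1-1/n$,

$$H^2(P_{\hat\theta},P_\theta)\le C(h,B)\,N_0\log(nN_0)/n.$$

**Theorem 1.** There are absolute constants $C$ and $m_0$ such that the following hold in the setting of Section 3.1, whenever $m\ge m_0$, $0<\sigma\le m^{-C}$ and $\theta\in\mathcal C_m$.

(i) For every $\tilde\theta\in\mathcal B_m$, we have $\operatorname{dist}(\theta,\tilde\theta)\le m^C\sigma^{-2}H(P_\theta,P_{\tilde\theta})$.

(ii) For $n\ge2$, with probability at least $1-1/n$, the maximum likelihood estimator over $\mathcal B_m$ satisfies

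$$\operatorname{dist}^2(\hat\theta,\theta)\le\frac{m^C\log n}{n\sigma^4}.\tag{5}$$

On this event, if the right side is below $1/16$, the weights of $\hat\theta$ that exceed $1/4$ are exactly the connections of $\theta$, up to relabeling.

With $\sigma=m^{-C}$, a number of samples polynomial in $N$ therefore recovers the whole network.

### 3.3 Necessity of the Hidden Noise

The next result holds at every large network, so no further condition on the true network can avoid it.

**Theorem 2.** Suppose that Assumption 1 holds and that $N>(20kB^2L^2)^{(k+1)^h}$ for an integer $L\ge2$. One can delete a connection of $\theta$, and change the other connections into the same neuron by a vector of Euclidean norm at most $B/\sqrt{L-1}$, so that the resulting network $\theta'$ has the following properties.

(i) $\|f_\theta-f_{\theta'}\|_\infty\le2(BN)^he^{-L}$ on $[-1,1]^p$.

(ii) Put $\theta_t=(1-t)\theta+t\theta'$ and $\epsilon=N^C(\sigma^2+e^{-L})$, where $C$ depends only on $h$ and $B$. For all noise levels and all $s,t\in[0,1]$,

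$$H(P_{\theta_s},P_{\theta_t})\le\epsilon|s-t|.$$

(iii) For every estimator $\hat\theta$, there is $t\in[0,1]$ with

$$P^n_{\theta_t}\Big(\operatorname{dist}(\hat\theta,\theta_t)\ge\frac{\theta_{\min}}{2+4\sqrt n\,\epsilon}\Big)\ge\frac14.$$

For fixed $h,k,B$, the largest admissible $L$ has order $N^{1/(2(k+1)^h)}$. A DNN thus needs $\exp\{cN^{1/(2(k+1)^h)}\}$ samples to separate $\theta$ from $\theta'$. A $\theta$-min condition does not help, since the remaining connections move by $o(1)$. When $\sigma^2\ge e^{-L}$ and $\theta_{\min}$ is bounded below, part (iii) gives a squared error of order at least $\min\{1,N^{-2C}/(n\sigma^4)\}$. This matches (5) up to $\log n$ and a power of $N$.

**Corollary 1.** Fix $h,k,B$, and let $\sigma=n^{-\beta}$.

(i) If $0<\beta<1/4$, there is $\gamma>0$ such that, for $m_0\le m\le n^\gamma$, the estimator of Theorem 1 is consistent and selects the true structure with probability tending to one, uniformly over $\mathcal C_m$.

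(ii) If $\beta>1/4$, there is $\gamma>0$ with the following property. For every sequence of networks that satisfy Assumption 1 and $(\log n)^{3(k+1)^h}\le N\le n^\gamma$, the network $\theta'$ of Theorem 2 can be chosen so that $\mathrm{TV}(P^n_\theta,P^n_{\theta'})\to0$. For the DNN, this holds with no upper bound on $N$.

(iii) If $\theta\in\mathcal C_m$ and $m$ is large, the network $\theta'$ in (ii) can be taken in $\mathcal B_m$.

**Remark 1.** For small $\gamma$, the noise levels in part (i) satisfy both the upper and the lower restriction of Sun and Liang (2025). Their exponent $1/4$ is therefore the correct one. Our lower bounds do not contradict their consistency theorem, which is conditional on its hypotheses. They show that its conclusion cannot hold at both $\theta$ and $\theta'$ once the noise is removed, when $\theta_{\min}$ is bounded below.

### 3.4 Necessity of the Second Hidden Layer

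The post-StoNet procedure is implemented with one hidden layer. In that case no noise level removes the obstruction.

**Theorem 3.** Suppose that $h=1$, that Assumption 1 holds, and that $d$ hidden neurons are connected to the output. There is $L_0=L_0(k,B)$ with the following property. Let $L\ge L_0$ be an integer with $d\ge L^{2k+4}$, and let $0<\rho\le1/L$. Then there are networks $\theta^+$ and $\theta^-$ that have the same connections as $\theta$, differ from it only in the output weights and by at most $\rho$ in each, and satisfy, for every $\sigma\ge0$,

$$\operatorname{dist}(\theta^+,\theta^-)\ge\frac{\rho\sqrt d}{2L^{3k+6}},\qquad \mathrm{TV}(P_{\theta^+},P_{\theta^-})\le d^3e^{-L}.$$

Take $d\asymp n^\gamma$ for any $\gamma>0$, let $L$ be a large multiple of $\log n$, and put $\rho=1/L$. By (2), the two networks are indistinguishable, while their distance diverges.

**Remark 2.** Valid prediction intervals remain possible. An interval with conditional probability $1-\alpha$ under $P_{\hat\theta}$ has marginal coverage within $H(P_{\hat\theta},P_\theta)$ of $1-\alpha$. For fixed $p$ and one hidden layer of width $\lfloor\sqrt n\rfloor$, Lemma 2 makes this error vanish uniformly over any bounded box of parameters. By Theorem 3, the minimax parameter error over the same box diverges. Consistent parameter estimation is therefore not necessary for honest coverage.

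## 4 An Illustrative Example

We now give a member of $\mathcal C_m$ for every large $m$. Index the first layer by $(r,r')\in\{1,\dots,m\}^2$, and define the network as follows.

- Neuron $(r,r')$ has the children $(1,r)$, $(2,r')$ and $(3,r'')$, where $r''\equiv r+r'\pmod m$.
- Its type is the $\tau\in\{1,2,3\}$ with $\tau\equiv r-r'\pmod 3$. It computes $t_\tau$, except that its bias is increased by $2(rm+r')m^{-6}$.
- Its weight to a child $(g,s)$ is the coefficient of $t_\tau$ in $U_g$, reduced by $\varepsilon s/m$ when $\tau=1$.
- All output weights equal 1, and $c_0$ and all $c_i$ vanish.

Each second-layer neuron has $m/3$ parents of each type. Without the bias shifts, we would have $z_i=z_i^\circ$ exactly. The shifts move $z_i$ by at most $24m^{-3}$ and separate the first-layer neurons by at least $2m^{-6}$. Hence (C1)–(C3) hold.

The conditions persist when every connection and bias is perturbed by at most $m^{-7}$, so Theorem 1 is uniform on a neighborhood of this network within its support. They also persist if the cyclic square is replaced by any Latin square with $r''\equiv r+r'\pmod3$. All these wirings have the same forward function up to $O(m^{-2})$, and Theorem 1 identifies which one generated the data.

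## 5 Conclusion

For bounded tanh networks with fixed depth and few relevant inputs, the hidden noise of a StoNet can be a source of information that the DNN lacks. With two hidden layers, the conditional variance can reveal the entire network from polynomially many samples. Without noise, structure recovery takes $\exp(N^c)$ samples at every large network. The factor $1/(n\sigma^4)$ of Sun and Liang (2025) is attained by our example and cannot be improved, apart from a logarithm and powers of $N$.

We have not optimized those powers. It remains open whether typical sparse StoNets, rather than designed ones, can be recovered in this way, and whether this can be done in polynomial time.

## Appendix A. Theoretical Proofs

The constants $c,C>0$ may change from line to line, and $\mathrm i=\sqrt{-1}$. We use two elementary facts.

**(F1)** If $|\operatorname{Im}z|\le\pi/4$, then $|\psi(z)|\le1$ and $|\psi'(z)|\le2$. For all $z$, we have $|\cosh z|^2=\sinh^2(\operatorname{Re}z)+\cos^2(\operatorname{Im}z)$.

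**(F2)** Let a function be holomorphic and bounded by $M$ on a polydisc of radius $4\delta$. On the concentric polydisc of radius $\delta$, it differs from its Taylor polynomial of total degree less than $L$ by at most $M\sum_{r\ge L}4^{-r}\le Me^{-L}$. This is Cauchy's estimate on complex lines through the center.

### A.1 Proof of Lemma 1

A tilde marks quantities belonging to $\tilde\theta$. Put $\eta=\|f-\tilde f\|_\infty+\|V-\tilde V\|_\infty$. Since $\mathcal B_m$ has diameter at most $m^C$, we may assume that $\eta\le m^{-A}$ for an absolute constant $A\ge1$, chosen in Step 3. Steps 1 and 2 use only $\eta\le1/m$, and their $o(1)$ terms are uniform over all such pairs of networks.

**Coordinates.** Put $y_g=U_g/(\varepsilon t_1)$, so that $y_3=y_1+y_2$. The functions $U_1$ and $U_2$ vanish at $x=0$, with gradients $\psi'(1)(5,1)$ and $\psi'(1)(4,2)$. We can therefore fix $\varepsilon$ so small that two conditions hold:

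- The map $x\mapsto y=(y_1,y_2)$ is biholomorphic from a complex neighborhood of $0$ inside $\{|x|_\infty<1/100\}$ onto $\{|y|_\infty<6\}$, and real points correspond to real points.
- At these real points, $y_1$ and $y_2$ increase in the $x$-direction $(1,1)$, at rates whose ratio lies in $[2/3,3/2]$.

In these coordinates,

$$z^\circ_{(g,r)}=v(y)(m\,\nu_g\cdot y-r),\qquad \nu_1=(1,0),\quad\nu_2=(0,1),\quad\nu_3=(1,1),$$

where $v=\varepsilon t_1/3$ lies in $[v_0,1/12]$ at real points, for a constant $v_0>0$.

Let $\Lambda_{(g,r)}$ be the segment $\{y\in[-4,4]^2:\nu_g\cdot y=r/m\}$. Segments from different groups cross at a point of $[-1,1]^2\cap m^{-1}\mathbb Z^2$. From any point of $[-1,1]^2$, moving in the $x$-direction $\pm(1,1)$ reaches any given $\Lambda_i$ without leaving $[-4,4]^2$.

For a network in $\mathcal B_m$, put $S_i=\sum_jW_{ij}(w_{j1}+w_{j2})$, so that $S_i\le Cm$. By (F1), Cauchy's estimate and nonnegativity of the weights,

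$$
\|\nabla_yz_i\|+\|\nabla_y^2z_i\|\le CS_i\ \text{ on }\{|y|_\infty\le5\},\qquad (\partial_{x_1}+\partial_{x_2})z_i\ge cS_i\ \text{ for }x\in[-1,1]^2.
\tag{6}
$$

Given a base point $y^\circ\in[-4,4]^2$, write $G^\sharp(s)=G(y^\circ+s/m)$ for any function $G$. Let $\mathbb D_K=\{s\in\mathbb C^2:|s|_\infty<K\}$. By (6), each $z_i^\sharp$ is within $O(1/m)$ of a real affine function on a fixed $\mathbb D_K$. The same holds for the templates. Hence (C3) gives $z_i^\sharp-z_i^{\circ\sharp}=o(1)$ on $\mathbb D_K$.

**Step 1: Matching the second layer.** For a second-layer neuron $\iota$ of $\tilde\theta$, an index $i=(g,r)$ and a point $y\in\Lambda_i$, put

$$R(\iota,i,y)=|\tilde z_\iota(y)|+\|\nabla_y\tilde z_\iota(y)/m-v(y)\nu_g\|.$$

Consider any sequence of networks, indices and base points $y^\circ\in\Lambda_i$ with $m\to\infty$. We claim that

(a) $\min_\iota R(\iota,i,y^\circ)\to0$;

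(b) if $R(\iota,i,y^\circ)\le v_0/2$ along the sequence, then $R(\iota,i,y^\circ)\to0$.

The sequence is arbitrary, so it suffices to prove each claim along a subsequence. We may thus assume that $g$ is fixed and that $y^\circ$ converges. Write $v$ for the limit of $v(y^\circ)$, and take $K=20/v_0$.

In either network, give neuron $\iota$ the mass $\mu_\iota=(S_\iota/m)\psi'(z_\iota(y^\circ))$. By (6) and $a_\iota\in[1/8,8]$, the increment of the forward function over the $x$-step $(1,1)/m$ from the base point is comparable to $\sum_\iota\mu_\iota$. For $\theta$ this sum is bounded, because the numbers $z_\iota(y^\circ)$ lie within $1/m$ of three arithmetic progressions with difference at least $v_0$. Since $\eta\le1/m$, the sum is bounded for $\tilde\theta$ as well.

Call a neuron *active* if $|\cosh z_\iota^\sharp|<1/2$ somewhere on $\mathbb D_K$. By (F1) and (6), an active neuron has $S_\iota\ge cm$ and $|z_\iota(y^\circ)|\le C$. Its mass is at least $c$, so the number of active neurons is bounded. An inactive neuron satisfies $|\cosh z_\iota^\sharp|\ge c\cosh z_\iota(y^\circ)$, and hence $\|\nabla\psi(z_\iota^\sharp)\|\le C\mu_\iota$ on $\mathbb D_K$. The total contribution of the inactive neurons, minus its value at $s=0$, is therefore holomorphic and uniformly bounded.

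By Montel's theorem, we may assume that these contributions converge. We may also assume that the active pre-activations converge to real affine functions, denoted by $\ell$ for $\theta$ and by $\tilde\ell$ for $\tilde\theta$, and that their output weights converge. Since $\eta\to0$, the identity theorem shows that

$$\sum a\,\psi(\ell)-\sum\tilde a\,\psi(\tilde\ell)\quad\text{extends holomorphically to }\mathbb D_K.\tag{7}$$

By (6), all these affine functions increase strictly in one common real direction. On a complex line in that direction, every pole in either sum has a positive residue, so poles within one sum cannot cancel. The two sums in (7) therefore have the same polar lines in $\mathbb D_K$.

The polar lines of $\psi(\ell)$ are $\{\ell=\mathrm i\pi q/2\}$ for odd integers $q$. Comparing the equations of two equal lines gives the following rule.

> If $\ell_1$ occurs in one sum and $\{\ell_1=\mathrm i\pi/2\}$ meets $\mathbb D_K$, then $q\ell_1$ occurs in the other sum for some positive odd integer $q$.

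Every $\ell$ from $\theta$ has gradient $v\nu_1$, $v\nu_2$ or $v\nu_3$. Those with gradient $v\nu_g$ satisfy $\ell(0)\in v\mathbb Z$, and neuron $i$ gives $\ell_0(s)=v\nu_g\cdot s$. Applying the rule twice, $q\ell_0$ occurs for $\tilde\theta$ and $qq'\ell_0$ occurs for $\theta$. The list of possible gradients forces $qq'=1$, which proves (a).

In case (b), a subsequential limit $\tilde\ell$ of $\tilde z_\iota^\sharp$ has $|\tilde\ell(0)|\le v_0/2$ and $\|\nabla\tilde\ell\|\ge v_0/2$. So $\{\tilde\ell=\mathrm i\pi/2\}$ meets $\mathbb D_K$, the neuron is active, and some $q\tilde\ell$ occurs for $\theta$. Now $\|\nu_{g'}/q-\nu_g\|>1/2$ unless $g'=g$ and $q=1$. Thus $\nabla\tilde\ell=v\nu_g$ and $\tilde\ell(0)\in v\mathbb Z$, so $\tilde\ell=\ell_0$. This proves (b).

Consequently there is $\kappa_m\to0$ such that $\min_\iota R\le\kappa_m$ everywhere and $R$ takes no value in $(\kappa_m,v_0/2]$. Since $R$ is continuous along the connected set $\Lambda_i$, a single neuron $\iota(i)$ satisfies $R\le\kappa_m$ on all of $\Lambda_i$. In particular, $\tilde S_{\iota(i)}\ge cm$.

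The map $i\mapsto\iota(i)$ is injective for large $m$. Two segments from different groups require different gradients at their crossing. Two segments from one group meet the line $x_1=x_2$ at points at least $c/m$ apart, and by (6) a matched pre-activation changes by at least $c$ between these points. Both networks have $3m$ second-layer neurons, so the map is a bijection. We relabel $\tilde\theta$ so that $\iota(i)=i$.

Two consequences follow for any $y^\circ\in[-1,1]^2$ and any neuron $\iota$. Moving from $y^\circ$ to $\Lambda_\iota$ in the $x$-direction $\pm(1,1)$ and using (6) gives

$$|\tilde z_\iota(y^\circ)|\ge c|z_\iota^\circ(y^\circ)|-\kappa_m.\tag{8}$$

For any fixed $K$ and $K'$, a Taylor expansion at the nearest point of $\Lambda_\iota$ gives

$$\tilde z_\iota^\sharp-z_\iota^{\circ\sharp}=o(1)\ \text{ on }\mathbb D_K\quad\text{whenever }|z_\iota^\circ(y^\circ)|\le K'.\tag{9}$$

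**Step 2: Reading one crossing.** Fix any labeling of the first layer of $\tilde\theta$, and put $\Delta=\|\theta-\tilde\theta\|_\infty$. Let $i$ and $i'$ belong to different groups. Let $y^\circ$ be the crossing of their segments and $x^\circ$ the corresponding input. We show that, for an absolute constant $\gamma\in(0,1)$,

$$
|a_i-\tilde a_i|+|(z_i-\tilde z_i)(x^\circ)|+\sum_{r=0}^2\|\nabla_x^r(\Gamma_{ii'}-\tilde\Gamma_{ii'})(x^\circ)\|\le E:=m^C\eta^\gamma\Delta^{1-\gamma}+C\Delta m^{-7}.
\tag{10}
$$

Each second-layer neuron has at most $m$ parents. Hence all the differences $z_\iota-\tilde z_\iota$ and $\Gamma_{\iota\iota'}-\tilde\Gamma_{\iota\iota'}$ are bounded by $Cm\Delta$ on $\{|y|_\infty<6\}$.

*The complex crossings.* Write $v=v(y^\circ)$. The map $(\alpha,\beta)=(z_i^\sharp,z_{i'}^\sharp)$ is within $o(1)$ of the invertible linear map $s\mapsto v(\nu_g\cdot s,\nu_{g'}\cdot s)$ on every fixed polydisc. For a large constant $K$, it gives holomorphic coordinates on $\mathbb D_K$ whose range contains $\{|\alpha|,|\beta|\le40\}$. Let $\mathcal P$ be the set of 121 points at which

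$$\alpha,\beta\in\mathrm i\pi\{1/2,3/2,\dots,21/2\}.$$

These points are within $o(1)$ of a linear image of an $11\times11$ grid, and such a grid determines polynomials of degree at most 10. Taylor expansion therefore shows that, if $G$ is holomorphic and bounded by $M$ on $\{|y|_\infty<6\}$, then

$$\sup_{\mathbb D_K}|G^\sharp|\le C\max_{\mathcal P}|G^\sharp|+CMm^{-11}.\tag{11}$$

For $\mathsf p=(\alpha_0,\beta_0)\in\mathcal P$, let $D_{\mathsf p}$ be the closed bidisc of radius $v_0/4$ about $\mathsf p$ in these coordinates. Let $T_{\mathsf p}$ be the torus $\{|\alpha-\alpha_0|=|\beta-\beta_0|=v_0/4\}$.

Call $\iota$ *near* if $|z_\iota^\circ(y^\circ)|\le K'$. By (6), (8) and (C3), we can choose the constant $K'$ so that all other neurons satisfy $|\operatorname{Re}z_\iota^\sharp|\ge1$ and $|\operatorname{Re}\tilde z_\iota^\sharp|\ge1$ on $\mathbb D_{2K}$. The number of near neurons is bounded.

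Consider a near neuron $\iota\notin\{i,i'\}$. By (9), both of its pre-activations are within $o(1)$ of a function of one of two kinds:

- $\alpha+qv$ or $\beta+qv$, where $q$ is a nonzero integer. On $D_{\mathsf p}$, the real part has absolute value at least $3v_0/4$.
- $\pm\alpha\pm\beta+qv$, where $q$ is an integer. On $D_{\mathsf p}$, the imaginary part is within $v_0/2$ of $\pi\mathbb Z$.

By (F1), $|\cosh z_\iota^\sharp|$ and $|\cosh\tilde z_\iota^\sharp|$ are therefore at least $c$ on $D_{\mathsf p}$ for every $\iota\notin\{i,i'\}$. The same bound holds for $\iota=i$ when $\alpha$ is on its circle, and for $\iota=i'$ when $\beta$ is on its circle.

*Continuation to the tori.* Put $Q=\prod_{\iota\text{ near}}(\cosh z_\iota^\sharp\cosh\tilde z_\iota^\sharp)^2$. For every $\iota$, the functions $Q\psi(z_\iota^\sharp)$ and $Q\psi'(z_\iota^\sharp)$ are holomorphic and bounded on $\mathbb D_{2K}$. So are their counterparts for $\tilde\theta$, and the differences are $O(m\Delta)$. For neurons that are not near, this uses that $\psi$ and $\psi'$ are Lipschitz on $\{|\operatorname{Re}z|\ge1\}$.

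It follows that $Q(f-\tilde f)^\sharp$ and $Q^2(V-\tilde V)^\sharp$ are holomorphic and bounded by $m^C\Delta$ on $\mathbb D_{2K}$. At real points they are bounded by $C\eta$.

We apply the two-constants theorem (see Ransford, 1995) to one variable at a time. It gives $\gamma=\gamma(K)\in(0,1)$ such that a holomorphic function bounded by $M$ on $\mathbb D_{2K}$ and by $M'$ on $[-1,1]^2$ is bounded by $(M')^\gamma M^{1-\gamma}$ on $\mathbb D_K$. Since $|Q|\ge c$ on the tori,

$$|f-\tilde f|+|V-\tilde V|\le E_0:=m^C\eta^\gamma\Delta^{1-\gamma}\quad\text{on every }T_{\mathsf p}.\tag{12}$$

*The mean.* Put $\zeta=\tilde z_i^\sharp-z_i^\sharp$, which is $o(1)$, and fix $\beta$ on its circle. The function

$$\alpha\mapsto\cosh\alpha\,\cosh(\alpha+\zeta)\,(f-\tilde f)$$

is holomorphic on the $\alpha$-disc and is $O(E_0)$ on its boundary. At $\alpha_0$ its modulus is $a_i|\sinh\zeta|$. Hence $|\zeta(\alpha_0,\beta)|\le CE_0$, and the maximum principle in $\beta$ gives $|\zeta(\mathsf p)|\le CE_0$. By (11),

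$$\sup_{\mathbb D_K}|\zeta|\le CE_1,\qquad E_1:=E_0+\Delta m^{-10}.$$

Integration around the $\alpha$-circle now gives

$$\frac1{2\pi\mathrm i}\oint(f-\tilde f)\,d\alpha=a_i-\tilde a_i+O(E_1).$$

By (12), $|a_i-\tilde a_i|\le CE_1$. Consequently $|\delta_i-\tilde\delta_i|\le CE_1$ on the tori, and the same holds for $i'$.

*The variance.* Let $\bar V$ be obtained from the formula for $\tilde V$ by replacing $\tilde\delta_i,\tilde\delta_{i'}$ with $\delta_i,\delta_{i'}$. Every row of $\tilde\Gamma$ has absolute sum at most $Cm$, since each parent has at most three children. Hence $|V-\bar V|\le CmE_1$ on $T_{\mathsf p}$. Apply to $V-\bar V$ the functional

$$G\mapsto\frac1{(2\pi\mathrm i)^2}\iint_{T_{\mathsf p}}(\alpha-\alpha_0)(\beta-\beta_0)\,G\,d\alpha\,d\beta.$$

A term of (4) without the factor $\delta_i$ is holomorphic in $\alpha$ and contributes zero. Likewise, a term without $\delta_{i'}$ contributes zero. Since $\delta_i=-a_i/\sinh^2(\alpha-\alpha_0)$ and $\delta_{i'}=-a_{i'}/\sinh^2(\beta-\beta_0)$, the remaining term gives exactly

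$$2a_ia_{i'}(\Gamma_{ii'}-\tilde\Gamma_{ii'})(\mathsf p).$$

This quantity is therefore $O(mE_1)$ for every $\mathsf p\in\mathcal P$. By (11), $|(\Gamma_{ii'}-\tilde\Gamma_{ii'})^\sharp|\le CmE_1$ on $\mathbb D_K$. Cauchy's estimate bounds the $x$-derivatives of order at most two at $x^\circ$ by $Cm^3E_1$. This proves (10).

**Step 3: Recovering the first layer.** Since $\Delta\le16$, we can choose $A$ so that $\eta\le m^{-A}$ implies $E=O(m^{-7})$.

By (C1), $\Gamma_{ii'}(x^\circ)\ge c$ for each of the $3m^2$ pairs from different groups. By (10), every such pair also has a common parent in $\tilde\theta$. Each of the $m^2$ first-layer neurons covers at most three pairs. Hence each has one child in every group, and every pair is covered exactly once.

Both $\Gamma_{ii'}$ and $\tilde\Gamma_{ii'}$ thus have the form $G(x)=\varpi\,\psi'(w\cdot x+b)^2$, where $\varpi$ is a product of two weights. Differentiation gives

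$$\nabla\log G=-4\psi(w\cdot x+b)\,w,\qquad ww^T=\tfrac1{16}\nabla\log G\,(\nabla\log G)^T-\tfrac14\nabla^2\log G.$$

The vectors $w$ and $\tilde w$ are nonnegative, $\|w\|\ge1/2$, and all parameters are bounded. So (10) bounds, in turn, the errors in $w$, in $\psi(w\cdot x^\circ+b)$, in $b$ and in $\varpi$ by $CE$.

Take a first-layer neuron of $\tilde\theta$. It is within $O(m^{-7})$ of each of the three neurons of $\theta$ that cover its three pairs of children. By (C2), those three neurons coincide. The two networks therefore have the same Latin square.

Label the first layer accordingly, and repeat the estimates with $\Delta$ and $E$ defined by this labeling. The three outgoing weights of a neuron are determined by their pairwise products, through $W_1^2=(W_1W_2)(W_1W_3)/(W_2W_3)$. Their errors are therefore $O(E)$.

Evaluating $z_i-\tilde z_i$ at a crossing gives $|c_i-\tilde c_i|\le CmE$. Evaluating $f-\tilde f$ then gives $|c_0-\tilde c_0|\le\eta+Cm^2E$. Altogether,

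$$\Delta\le\eta+m^C\eta^\gamma\Delta^{1-\gamma}+C\Delta m^{-5}.$$

For large $m$ this implies $\Delta\le m^C\eta$. There are $O(m^3)$ parameters, so the lemma follows. ∎

### A.2 Proof of Lemma 2

Let $\varphi$ be the standard normal density. The conditional density of $Y$ is $p_\theta(y\mid x)=\mathbb E\varphi(y-F_\theta)$, where $F_\theta$ is the forward function with hidden noise. On the parameter box, $|F_\theta|\le BN_0$ and $\|\nabla_\theta F_\theta\|\le N_0^C$. Hence $\|\nabla_\theta p_\theta(y\mid x)\|$ has an envelope whose integral over $y$ is at most $N_0^C$.

Divide the box into at most $(nN_0)^{CN_0}$ cubes so small that the supremum $\bar p$ of the densities in a cube satisfies $\int(\bar p-p_{\theta'})\le n^{-2}$ for every $\theta'$ in that cube. If a cube contains a point with $H^2(P_{\theta'},P_\theta)\ge\delta$, then

$$\int\sqrt{\bar p\,p_\theta}\le1-\delta/2+1/n.$$

Apply Markov's inequality to the square root of the likelihood ratio of $\bar p$ to $p_\theta$. The probability that some point of this cube has likelihood at least that of $\theta$ is at most $e^{1-n\delta/2}$. A union bound with $\delta=CN_0\log(nN_0)/n$ completes the proof. ∎

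### A.3 Proof of Theorem 1

Put $D=\operatorname{dist}(\theta,\tilde\theta)$. On the box with all parameters in $[-8,8]$, the derivatives of the noisy forward function of any fixed order, with respect to the parameters, inputs and noise values, are bounded by $m^C$. In particular, $f-\tilde f$ and $V-\tilde V$ have $C^1$ norm at most $m^CD$.

On the square, $\|G\|_\infty^2\le C\|G\|_2\|G\|_{C^1}$. To see this, integrate $G^2$ over a neighborhood of radius $c\|G\|_\infty/\|G\|_{C^1}$ of a maximum point. Lemma 1 therefore gives

$$D\le m^C\big(\|f-\tilde f\|_2+\|V-\tilde V\|_2\big).\tag{13}$$

Let $e$ be the standardized hidden noise. Taylor's formula gives

$$F_\theta=f_\theta+\sigma J_\theta\cdot e+\sigma^2R_\theta,$$

where $\|J_\theta\|^2=V_\theta$ and $|R_\theta|+\|\nabla_\theta R_\theta\|\le m^C\|e\|^2$. Let $\mu_\theta(x)$ and $1+\tau_\theta(x)$ be the conditional mean and variance of $Y$. Then

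$$\mu_\theta-f_\theta=\sigma^2\mathbb ER_\theta,\qquad \sigma^{-2}\tau_\theta-V_\theta=2\sigma\operatorname{Cov}(J_\theta\cdot e,R_\theta)+\sigma^2\operatorname{Var}R_\theta.$$

Both right sides are Lipschitz in $\theta$ with constant $m^C\sigma$. Substituting into (13) gives

$$D\le m^C\big(\|\mu-\tilde\mu\|_2+\sigma^{-2}\|\tau-\tilde\tau\|_2\big)+m^C\sigma D.$$

The last term can be absorbed when $\sigma$ is below a suitable negative power of $m$. The conditional fourth moments of $Y$ are at most $m^C$, so the Cauchy–Schwarz inequality gives $\|\mu-\tilde\mu\|_2+\|\tau-\tilde\tau\|_2\le m^CH(P_\theta,P_{\tilde\theta})$. This proves (i).

Inequality (5) follows from (i) and Lemma 2 with $N_0=O(m^3)$, after enlarging $C$. The selection statement follows from $\theta_{\min}\ge1/2$. ∎

### A.4 Proof of Theorem 2

**Part (i).** Discard the inputs without children. Let $q_l$ be the largest number of parents of a neuron in layer $l$, or 1 if that is larger. Put $A_l=\prod_{r\le l}(2Bq_r)$. Counting backward from the output, Assumption 1(iii) gives

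$$N\le\sum_{l=1}^{h+1}\prod_{r\ge l}q_r\le A_{h+1}.$$

Suppose that $q_{l+1}\le L(5A_lL)^k$ for all $1\le l\le h$. Then $M_l=10BL^2A_l$ satisfies $M_{l+1}\le M_l^{k+1}$ and $M_1\le20kB^2L^2$. This contradicts the assumed lower bound on $N$. So for some $l\ge1$, a neuron in layer $l+1$ has $q>LD$ parents, where $D=(5A_lL)^k$.

By (F1), layer $r$ multiplies imaginary parts by at most $2Bq_r$. The noiseless activations $\phi_1,\dots,\phi_q$ of these parents are therefore holomorphic and bounded by 1 on $\{|\operatorname{Im}x|_\infty\le1/A_l\}$.

Divide $[-1,1]^k$ into at most $(5A_l)^k$ cubes of half-side at most $1/(4A_l)$. Require that all Taylor coefficients of $\sum_j\lambda_j\phi_j$ of degree less than $L$ vanish at all centers. This imposes at most $D$ linear conditions on $\lambda\in\mathbb R^q$. By (F2), every solution satisfies

$$\Big\|\sum_j\lambda_j\phi_j\Big\|_\infty\le\|\lambda\|_1e^{-L}.$$

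Let $\Pi$ be the orthogonal projection onto the span of the conditions. Its trace is at most $D$, so $\Pi_{jj}<1/L$ for some $j$. Let $\mathbf e_j$ be the $j$-th unit vector, and take

$$\lambda=\frac{\mathbf e_j-\Pi\mathbf e_j}{1-\Pi_{jj}}.$$

This is a solution with $\lambda_j=1$, $\|\lambda-\mathbf e_j\|^2=\Pi_{jj}/(1-\Pi_{jj})\le1/(L-1)$ and $\|\lambda\|_1\le2N$.

Let $\omega$ be the weight from parent $j$, and define $\theta'$ by subtracting $\omega\lambda$ from the incoming weights. The pre-activation changes by at most $2BNe^{-L}$. Each of the at most $h-1$ later layers amplifies the change by at most $BN$. Thus $|\partial_tf_{\theta_t}|\le2(BN)^he^{-L}$, which proves (i).

**Part (ii).** Fix $x$ and $t$. Let $F$ be the noisy forward function of $\theta_t$, and put $f=f_{\theta_t}(x)$, $Z=F-f$ and $\chi=\partial_tF$. At most $N$ noise coordinates affect $F$; let $e$ be their standardized vector. The derivatives of $F$ of order at most three, in $t$ and the noise values, are bounded by $N^C$. Since the noise is centered, Taylor's formula and part (i) give

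$$
|Z|\le N^C\sigma\|e\|,\qquad|\chi|\le N^C(e^{-L}+\sigma\|e\|),\qquad|\mathbb E\chi|\le N^C(e^{-L}+\sigma^2).
\tag{14}
$$

We bound the Fisher information $I=\int(\partial_tp)^2/p\,dy$ of the conditional density $p=\mathbb E\varphi(y-F)$.

First let $\sigma\le N^{-C'}$, with $C'$ so large that $\mathbb EZ^2\le1$ and $\mathbb Ee^{2Z^2}\le2$. With $u=y-f$, Jensen's inequality gives $p\ge\varphi(u)e^{-|u|-1}$. Also,

$$\partial_tp=-\varphi'(u)\,\mathbb E\chi+\mathbb E\big[\chi\{\varphi'(u)-\varphi'(u-Z)\}\big].$$

The identity $\varphi(u-z)^2/\varphi(u)=e^{z^2}\varphi(u-2z)$ shows that $\varphi''(\cdot-z)$ has norm at most $Ce^{z^2}$ in $L^2(e^{|u|}\varphi(u)^{-1}du)$. By Minkowski's inequality and (14),

$$\sqrt I\le C|\mathbb E\chi|+C\,\mathbb E\big[|\chi Z|e^{Z^2}\big]\le N^C(\sigma^2+e^{-L}).$$

If $\sigma>N^{-C'}$, the Cauchy–Schwarz inequality gives $I\le\mathbb E\chi^2\le N^C$, and the same bound holds with a larger $C$. Since $\|\partial_t\sqrt p\|_2=\sqrt I/2$ and the bound is uniform in $x$, integration in $t$ proves (ii).

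**Part (iii).** The network $\theta'$ has fewer connections than $\theta$, so $\operatorname{dist}(\theta,\theta')\ge\theta_{\min}$. Cut $[0,1]$ into $M=\lceil2\sqrt n\,\epsilon\rceil$ equal intervals. By the triangle inequality, the endpoints of some interval are at distance at least $\theta_{\min}/M$. By (ii) and (2), their $n$-sample laws are within $1/2$ in total variation. Le Cam's argument completes the proof. ∎

### A.5 Proof of Corollary 1

For (i), apply Theorem 1 with $C\gamma<\min\{\beta,1-4\beta\}$.

For (ii), take the largest admissible $L$ in Theorem 2. Then $L\asymp N^{1/(2(k+1)^h)}$, which is at least $(\log n)^{3/2}$ in order, so $\sqrt nN^Ce^{-L}\to0$. Also $\sqrt nN^C\sigma^2\to0$ if $C\gamma<2\beta-1/2$, and this term vanishes for the DNN. Now apply Theorem 2(ii) and (2).

For (iii), we have $q_2=m$, $A_1\le32$ and $L=O(m^{1/9})$. Hence $q_2>L(5A_1L)^2$ for large $m$, and the proof of Theorem 2 can use $l=1$. It deletes one weight $W_{ij}$ and moves other connections, which lie in $[1/2,7]$, by $o(1)$. The resulting network belongs to $\mathcal B_m$. ∎

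### A.6 Proof of Theorem 3

Write $\omega_j=(a_j,w_j,b_j)\in[-B,B]^{k+2}$ for the output weight, input weights and bias of neuron $j$. After sign changes and a permutation, we have $0<a_1\le\dots\le a_d$.

Put $\delta=c/\sqrt L$ for a small constant $c=c(k,B)$. Divide $[-B,B]^{k+2}$ into at most $(C\sqrt L)^{k+2}$ cells of half-side at most $\delta/2$, and assign neuron $j$ to the cell that contains $\omega_j$. This assignment stays fixed below.

**Construction.** Put $J=L^{2k+4}$. Split $\{1,\dots,d\}$ into $J$ consecutive blocks, each of size at least $d/(2J)$. For $u$ on the boundary of $[-1,1]^J$ and $j$ in block $r$, set

$$a_j(u)=a_j+\rho\,\frac{2r-1+u_r}{2J},\qquad\omega_j(u)=(a_j(u),w_j,b_j).$$

The increments lie in $[0,\rho]$ and preserve the order of the $a_j$. For large $L_0$, each $\omega_j(u)$ is within $\delta$ of the center of its cell in the maximum norm.

For every cell and every monomial of degree less than $L$, sum the values of the monomial at the $\omega_j(u)$ assigned to that cell. For large $L_0$, this defines fewer than $J$ continuous functions of $u$. By the Borsuk–Ulam theorem, they all take equal values at some pair $\pm u$. Let $\theta^\pm$ be the corresponding networks.

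The distance between two networks is at least the Euclidean distance between their sorted absolute output weights. Some $u_r$ equals $\pm1$, so

$$\operatorname{dist}(\theta^+,\theta^-)\ge\frac\rho J\sqrt{\frac d{2J}}\ge\frac{\rho\sqrt d}{2L^{3k+6}}.$$

**Closeness of the laws.** Fix $x$ and $|t|\le\sqrt{2L}$, and put

$$\Phi(a,w,b)=\mathbb E\exp\{\mathrm i\,t\,a\,\psi(w\cdot x+b+\sigma e)\},\qquad e\sim N(0,1).$$

The conditional characteristic function of $Y-b_{h+1}$ is $e^{-t^2/2}\prod_j\Phi(\omega_j)$. Consider a cell with center $\omega^\circ$ and $M$ neurons. By (F1), for small $c$ the function $\Phi$ is holomorphic and satisfies $|\Phi-\Phi(\omega^\circ)|\le1/10$ on the polydisc of radius $4\delta$ about $\omega^\circ$. This holds uniformly in $\sigma$. We compare the two products over this cell in three cases.

- If $M<L$, the two multisets of neurons have equal moments up to degree $M$. Newton's identities, applied to every linear projection, show that the multisets coincide.
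- If $M\ge L$ and $|\Phi(\omega^\circ)|<1/5$, both products have modulus at most $(3/10)^L\le e^{-L}$.
- If $|\Phi(\omega^\circ)|\ge1/5$, then $\log\{\Phi/\Phi(\omega^\circ)\}$ is holomorphic and bounded by 1. By (F2) and the matched moments, its sums over the two multisets differ by at most $2Me^{-L}$. Both products have modulus at most 1, so they also differ by at most $2Me^{-L}$.

The full products therefore differ by at most $2de^{-L}$. For $|t|>\sqrt{2L}$, the characteristic functions differ by at most $2e^{-t^2/2}$. By Fourier inversion, the two conditional densities differ by at most $2de^{-L}$ everywhere.

Outside $\{|y|\le B+(B+1)d+\sqrt{2L}\}$, each density has mass at most $2e^{-L}$. Hence $\mathrm{TV}(P_{\theta^+},P_{\theta^-})\le Cd^2e^{-L}\le d^3e^{-L}$ for large $L_0$. ∎
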